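# Regularity of optimal diffusion coefficients with quadratic growth and an application to finite element approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal control of a scalar diffusion coefficient in a semilinear elliptic Dirichlet problem. The coefficient is subject to positive pointwise bounds, the data are of class $C^2$, and the cost contains no derivatives of the state or the control. We show that a local minimizer with quadratic growth in an $L_2$-neighbourhood is automatically regular. In dimension $d\ge2$ it belongs to $H^1_{\rm loc}$ and is locally Hölder continuous outside a relatively closed set of Hausdorff dimension at most $d-2$. On smooth planar domains it belongs to $W^{1,p}$ for some $p>2$, up to the boundary. If the planar domain is also convex, we deduce first order convergence of the standard finite element method, without filters or gradient penalties.

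**AMS MSC 2020:** 49N60, 49K20, 35B65, 65N30

**Keywords:** control in the coefficients, quadratic growth, two-norm discrepancy, partial regularity, finite element error estimates

## 1 Introduction

Error estimates in nonlinear optimal control usually rest on two properties of a local minimizer: quadratic growth of the cost, and regularity of the control (cf. [7]). Schiela [21] traced the two-norm discrepancy in the first property back to the continuity of Nemyckii operators. If the state equation has a smoothing property, second order conditions give growth in an $L_2$-neighbourhood. Without smoothing, his argument gives growth only in an $L_\infty$-neighbourhood. Regularity is usually derived from smoothing as well, by bootstrapping in the optimality system.

We study a basic problem in which the nonlinearity is not smoothed:

$$
\min J(u):=\int_\Omega g(x,y,u)\,dx\quad\text{s.t.}\quad -\operatorname{div}(u\nabla y)+c(x,y,u)=0,\quad y|_{\partial\Omega}=0,\quad u_a\le u\le u_b. \tag{1}
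$$

Here $\Omega\subset\mathbb R^d$ is a bounded domain, $d\ge 2$, $0<u_a<u_b$, the functions $g,c$ are of class $C^2$, and $c_y\ge0$. The optimality system couples $u$ pointwise to $\nabla y\cdot\nabla\lambda$, where $\lambda$ is the adjoint state. These gradients are in general no smoother than $u$, so bootstrapping gains nothing. Minimizing sequences may develop microstructure, and minimizers need not exist [18].

Our purpose is to show that growth in an $L_2$-neighbourhood takes the place of smoothing. Suppose that $u_*$ is admissible, a priori only measurable, and that for some $\alpha,\rho_0>0$

$$
J(u)\ge J(u_*)+\alpha\|u-u_*\|_{L_2}^2\quad\text{for all admissible }u\text{ with }\|u-u_*\|_{L_2}\le\rho_0. \tag{G}
$$

Then $u_*\in H^1_{\rm loc}(\Omega)$, and $u_*$ is locally Hölder continuous outside a relatively closed set of dimension at most $d-2$ (Theorem 3.3). On smooth planar domains there are no singular points, even on the boundary (Theorem 4.2). On smooth convex planar domains, (G) alone implies an $O(h)$ finite element error estimate (Theorem 5.1). The regularity results are false if (G) is required only in an $L_\infty$-neighbourhood (Remark 3.4). We do not know whether singular points occur for $d\ge3$.

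Necessary conditions for (1) go back to Lurie [17] and Raitums; see [15, 16, 23] for general versions and history, and [5] for a recent account of the problem. Regularity of optimal designs is known for energy-type costs, where the optimality system reduces to one variational equation [6], and under perimeter penalization [2]. For general costs one commonly enforces compactness by a total variation term [1, 8], a gradient penalty, or a filter. Finite element convergence in the last two settings is studied in [19]. We are not aware of an earlier regularity theorem for (1) with a general cost and none of these devices.

Several classical ideas enter the proofs. Comparing a minimizer with its local translates is in the spirit of Savaré [20]. The blow-up scheme is that of Evans [11], which Kristensen and Taheri [14] extended to strong local minimizers of variational integrals. Our limit problem is in effect a Bellman equation for two operators, and we reduce it to the theorem of De Giorgi and Nash in the spirit of Brezis and Evans [4]. In the plane the difficulty is that $\nabla y$ and $\nabla\lambda$ are not known to be bounded. We overcome it by the similarity principle of Bers and Vekua and a weight that balances the two gradients. The error estimate uses a localized form of the div-curl translation argument of homogenization theory [22].

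Section 2 contains an expansion of the cost and the maximum principle. Section 3 treats arbitrary dimensions, Section 4 the plane, and Section 5 the discretization.

## 2 Remainder Terms and the Maximum Principle

Let $U:=[u_a,u_b]$, and let $U_{ad}$ be the set of measurable functions $\Omega\to U$. Throughout, $g,c\in C^2(\mathbb R^d\times\mathbb R\times U)$ and $c_y\geq0$. Each $u\in U_{ad}$ has a unique state $y_u\in H_0^1\cap L_\infty$, and these states are uniformly bounded by Stampacchia's estimate. Hence a smooth monotone cut-off of the argument $y$ does not change $J$. We may thus assume that $g$, $c$ and their derivatives up to order two are bounded on $\overline\Omega\times\mathbb R\times U$.

We fix $u_*\in U_{ad}$ with state $y_*$ and set $f(x,y,\lambda,u):=g(x,y,u)+\lambda c(x,y,u)$. The adjoint state $\lambda_*\in H_0^1\cap L_\infty$ solves

$$
-\operatorname{div}(u_*\nabla\lambda_*)+f_y(x,y_*,\lambda_*,u_*)=0 .
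$$

We write $\Theta(x):=(x,y_*(x),\lambda_*(x))$. Derivatives without arguments are evaluated along $(\Theta,u_*)$, and $\|\cdot\|$ denotes the $L_2$-norm. Further,

$$
E:=\nabla y_*,\qquad P:=\nabla\lambda_*,\qquad \mu:=f_u+E\cdot P,
$$

$$
H(x,b):=f(\Theta,b)-f(\Theta,u_*)+(b-u_*)E\cdot P,\qquad \kappa:=\max_{|n|=1}(E\cdot n)(P\cdot n)=\tfrac12\big(|E||P|+E\cdot P\big).
$$

As in [21, Lemma 2.1], remainder terms are handled by dominated convergence. If $a_k$ is bounded in $L_\infty$ and $a_k\to a$ a.e., then $a_k\varphi\to a\varphi$ in $L_2$ for each $\varphi\in L_2$. Consequently

$$
\varphi_k\rightharpoonup\varphi\ \text{ in }L_2\quad\Longrightarrow\quad a_k\varphi_k\rightharpoonup a\varphi\ \text{ in }L_2. \tag{2}
$$

We pass to subsequences without relabelling.

**Lemma 2.1.** *Let $u\in U_{ad}$, $y\in H_0^1$, $v:=u-u_*$, $z:=y-y_*$, and define the residual $e(\varphi):=\int_\Omega u\nabla y\cdot\nabla\varphi+c(x,y,u)\varphi$ for $\varphi\in H_0^1$. Then*

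$$
e(\varphi)=\int_\Omega(u\nabla z+vE)\cdot\nabla\varphi+(a_1z+a_2v)\varphi, \tag{3}
$$

$$
\int_\Omega g(x,y,u)-J(u_*)+e(\lambda_*)=\int_\Omega H(x,u)+vP\cdot\nabla z+\tfrac12a_3z^2+a_4zv. \tag{4}
$$

*The functions $a_1\ge0,a_2,a_3,a_4$ are uniformly bounded. They tend to $c_y,c_u,f_{yy},f_{yu}$ at each point where $(z,v)\to0$.*

*Proof.* For (3) subtract the equation for $y_*$ and use the mean value theorem. The left hand side of (4) is the integral of

$$
f(x,y,\lambda_*,u)-f(\Theta,u_*)+(u_*\nabla z+v\nabla z+vE)\cdot P .
$$

The adjoint equation replaces $u_*\nabla z\cdot P$ by $-f_yz$. Now apply Taylor's formula to $f(x,y,\lambda_*,u)-f(\Theta,u)-f_y(\Theta,u_*)z$. □

The next lemma is the known maximum principle (cf. [15, 23]), applied to $J-\alpha\|\cdot-u_*\|^2$. We include a proof for our setting.

**Lemma 2.2 (Strict Maximum Principle).** *If (G) holds, then for almost all $x\in\Omega$*

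$$
H(x,b)-\frac{(b-u_*)^2}{b}\,\kappa\ \ge\ \alpha(b-u_*)^2\qquad\forall b\in U. \tag{5}
$$

*Proof.* Let $x_0$ be an $L_2$-Lebesgue point of $(\Theta,u_*,E,P)$, and denote the values there by the index $0$. Fix $b\in U$ and a cylinder $D$ with unit axis $n$, radius $1$ and height $\delta$. Replace $u_*$ by $b$ on $x_0+\varepsilon D$, and let $v_\varepsilon,z_\varepsilon$ be the resulting increments.

Testing (3) with $z_\varepsilon$ gives $\|z_\varepsilon\|_{H^1}=O(\varepsilon^{d/2})$. The functions $\varepsilon^{-d/2}v_\varepsilon$ and $\varepsilon^{-d/2}v_\varepsilon E$ tend to zero weakly in $L_2$. By (2), each weak limit of $\varepsilon^{-d/2}z_\varepsilon$ solves the homogeneous linearized equation and thus vanishes. Hence $\|z_\varepsilon\|=o(\varepsilon^{d/2})$.

Let $\Pi$ be the orthogonal projection of $L_2(\mathbb R^d,\mathbb R^d)$ onto the gradient fields. By (3), the fields $\nabla z_\varepsilon(x_0+\varepsilon\,\cdot)$ converge weakly to the solution $w=\Pi w$ of

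$$
\Pi\big(aw+(b-u_0)1_DE_0\big)=0,\qquad a:=u_0+(b-u_0)1_D .
$$

Dividing (4) by $\varepsilon^d$ and using (G), we obtain

$$
|D|\,H(x_0,b)+(b-u_0)\int_DP_0\cdot w\ge\alpha(b-u_0)^2|D|. \tag{6}
$$

The symbol of $\Pi$ is $\xi\otimes\xi/|\xi|^2$. Rescale $\xi\cdot n$ by $1/\delta$ in Plancherel's formula. Dominated convergence then shows that, for each vector $q$,

$$
\|\Pi(q1_D)-(q\cdot n)n1_D\|=o(|D|^{1/2})\qquad(\delta\to0).
$$

Set $q:=-(b-u_0)(E_0\cdot n)n/b$. Since $bq+(b-u_0)E_0$ is orthogonal to $n$, the field $\Pi(q1_D)$ solves the equation for $w$ up to $o(|D|^{1/2})$. By coercivity, $\|w-q1_D\|=o(|D|^{1/2})$. Insert this into (6), let $\delta\to0$, and maximize $(E_0\cdot n)(P_0\cdot n)$ over $n$. □

Letting $b\to u_*(x)$ in (5) we find

$$
\mu\,(b-u_*)\ge0\quad\forall b\in U,\qquad\qquad f_{uu}-2\kappa/u_*\ge2\alpha\quad\text{where }\mu=0. \tag{7}
$$

On the inactive set $I:=\{u_a<u_*<u_b\}$ we have $E\cdot P=-f_u$. Hence

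$$
|E||P|+2\alpha u_*\le u_*f_{uu}+f_u\le C\qquad\text{a.e. on }I. \tag{8}
$$

This bounds the product of the two gradients on $I$, but neither factor.

## 3 Regularity in Arbitrary Dimension

Let $N:=(u_*,E,P)$. For $B_r(x)\subset\Omega$ we denote mean values by $(\cdot)_{x,r}$ and define the excess

$$
\Xi(x,r):=r+\big(|N-(N)_{x,r}|^2\big)_{x,r}.
$$

### 3.1 Inner Variations

Although $J$ need not be smooth on $L_2$, it admits a second order estimate along deformations of the domain. Together with (G), this bounds difference quotients of $u_*$.

**Lemma 3.1.** *Assume (G).*

*(i) If the flow of $V\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ leaves $\Omega$ invariant, then $V\cdot\nabla u_*\in L_2(\Omega)$. In particular, $u_*\in H^1_{\rm loc}(\Omega)$.*

*(ii) For each $M$ there is $C_M$ such that $B_r(x_0)\subset\Omega$, $r\le1$ and $|(N)_{x_0,r}|\le M$ imply*

$$
\int_{B_{r/2}(x_0)}|\nabla u_*|^2\le C_M\,r^{d-2}\,\Xi(x_0,r). \tag{9}
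$$

*Proof.* Let $\Phi_t$ be a smooth family of diffeomorphisms of $\mathbb R^d$ with $\Phi_t(\Omega)=\Omega$, $\Phi_0=\mathrm{id}$ and $\partial_t\Phi_t|_{t=0}=V$. Set $u_t:=u_*\circ\Phi_t^{-1}$, $D_t:=\det D\Phi_t$, $G_t:=(D\Phi_t)^{-T}$, and

$$
\Lambda_t(y,\lambda):=\int_\Omega D_t\big(f(\Phi_t,y,\lambda,u_*)+u_*\,G_t\nabla y\cdot G_t\nabla\lambda\big).
$$

The function $\hat y_t:=y_{u_t}\circ\Phi_t$ solves $\partial_\lambda\Lambda_t(\hat y_t,\cdot)=0$, and $J(u_t)=\Lambda_t(\hat y_t,\lambda)$ for every $\lambda\in H_0^1$.

For $\varphi,\psi\in C_c^\infty(\Omega)$ put $y^t:=y_*+t\varphi$, $\lambda^t:=\lambda_*+t\psi$, and

$$
\ell(t):=\Lambda_t(y^t,\lambda^t),\qquad R_t:=\|\partial_\lambda\Lambda_t(y^t,\lambda^t)\|_{H^{-1}}+\|\partial_y\Lambda_t(y^t,\lambda^t)\|_{H^{-1}}.
$$

Then $\ell\in C^2$, and $R_t=O(|t|)$ by the state and adjoint equations. For small $t$, strong monotonicity gives $\|\hat y_t-y^t\|_{H^1}\le CR_t$. Taylor expansion in $y$ yields $|J(u_t)-\ell(t)|\le CR_t^2$. The constants are independent of $\Phi,\varphi,\psi$.

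As $t\to0$ we have $u_t\to u_*$ in $L_2$, and $(u_t-u_*)/t\to-V\cdot\nabla u_*$ in distributions. Adding (G) for $u_t$ and $u_{-t}$ therefore gives

$$
2\alpha\|V\cdot\nabla u_*\|^2\le\ell''(0)+C\limsup_{t\to0}R_t^2/t^2. \tag{10}
$$

This proves (i).

For (ii) take $\eta\in C_c^\infty(B_r(x_0))$ with $0\le\eta\le1$, $\eta=1$ on $B_{r/2}(x_0)$ and $|\nabla\eta|\le4/r$. For a unit vector $n$ choose

$$
\Phi_t:=\mathrm{id}+t\eta n,\qquad\varphi:=\big((E)_{x_0,r}\cdot n\big)\eta,\qquad\psi:=\big((P)_{x_0,r}\cdot n\big)\eta .
$$

Then $D_t=1+t\partial_n\eta$ and $G_t\xi=\xi-t(\xi\cdot n)\nabla\eta/D_t$. With $\tilde E:=(E-(E)_{x_0,r})\cdot n$ and $\tilde P:=(P-(P)_{x_0,r})\cdot n$ we compute

$$
G_t\nabla y^t=E-t\tilde E\,\nabla\eta/D_t,\qquad G_t\nabla\lambda^t=P-t\tilde P\,\nabla\eta/D_t .
$$

Thus the gradient part of $\ell(t)$ is an affine function of $t$ plus $t^2\int u_*\tilde E\tilde P|\nabla\eta|^2/D_t$. The part containing $f$ has second derivative at most $C_M\int(\eta|\nabla\eta|+\eta^2)\le C_Mr^{d-1}$. Hence $\ell''(0)\le C_Mr^{d-2}\Xi(x_0,r)$.

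Subtracting the state equation, we have for $\chi\in H_0^1$

$$
\begin{aligned}
\partial_\lambda\Lambda_t(y^t,\lambda^t)\chi={}&t\int u_*E\cdot(\partial_n\eta\,\nabla\chi-\partial_n\chi\,\nabla\eta)-t\int u_*\tilde E\,\nabla\eta\cdot G_t\nabla\chi\\
&+\int\big(D_tc(\Phi_t,y^t,u_*)-c(x,y_*,u_*)\big)\chi .
\end{aligned}
$$

Integration by parts shows that the first integral is unchanged if we subtract the constant vector $(u_*)_{x_0,r}(E)_{x_0,r}$ from $u_*E$. So the first two terms are bounded by $C_M|t|\,(r^{d-2}\Xi(x_0,r))^{1/2}\|\chi\|_{H^1}$. By the embedding $H_0^1\hookrightarrow L_{2d/(d-1)}$, the last term is bounded by

$$
C_M|t|\,r^{-1}\int_{B_r(x_0)}|\chi|\le C_M|t|\,r^{(d-1)/2}\|\chi\|_{H^1}.
$$

The same computation applies to $\partial_y\Lambda_t$, with $P$ and $f_y$ in place of $E$ and $c$. Therefore $R_t^2\le C_Mt^2r^{d-2}\Xi(x_0,r)$, and (10) implies (9). □

### 3.2 The Singular Set

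**Lemma 3.2 (Decay of the Excess).** *Assume (G). For each $M$ there are $\gamma\in(0,1/2]$ and $C_*$ with the following property. For each $\theta\in(0,1/8)$ there is $\varepsilon>0$ such that $B_r(x)\subset\Omega$, $|(N)_{x,r}|\le M$ and $\Xi(x,r)\le\varepsilon$ imply*

$$
\Xi(x,\theta r)\le C_*\theta^{2\gamma}\,\Xi(x,r).
$$

*Proof.* The constants $\gamma$ and $C_*$ are determined below and depend only on $M$, $\alpha$ and the data. Suppose that the assertion fails for some $\theta$, on balls $B_{r_k}(x_k)$ with $\delta_k^2:=\Xi(x_k,r_k)\to0$. Note that $r_k/\delta_k\le\delta_k\to0$. Let $\Theta_k,u_k,E_k,P_k$ be the mean values on these balls. We may assume that they converge to $\Theta_0,u_0,E_0,P_0$.

We regard all functions as functions of $\xi\in B_1$ via $x=x_k+r_k\xi$. Define $v_k$, and functions $z_k,\zeta_k$ of mean zero, by

$$
u_*=u_k+\delta_kv_k,\qquad E=E_k+\delta_k\nabla z_k,\qquad P=P_k+\delta_k\nabla\zeta_k .
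$$

Then $z_k\rightharpoonup z$ and $\zeta_k\rightharpoonup\zeta$ in $H^1(B_1)$, and $u_*\to u_0$ a.e. By (9), $v_k$ converges in $L_2(B_{1/2})$ to some $v\in H^1(B_{1/2})$.

The state equation reads $\operatorname{div}(u_*\nabla z_k+v_kE_k)=O(r_k/\delta_k)$ in $L_\infty$. Testing it with $\chi^2(z_k-z)$, $\chi\in C_c^\infty(B_{1/2})$, shows that $\nabla z_k\to\nabla z$ in $L_{2,\rm loc}(B_{1/2})$. The same holds for $\zeta_k$. In the limit,

$$
u_0\Delta z=-E_0\cdot\nabla v,\qquad u_0\Delta\zeta=-P_0\cdot\nabla v\qquad\text{in }B_{1/2}. \tag{11}
$$

By Poincaré's inequality, $(\Theta-\Theta_k)/\delta_k\to0$ in $L_2$. With $\mu_k:=f_u(\Theta_k,u_k)+E_k\cdot P_k$ and $\beta:=f_{uu}(\Theta_0,u_0)$ we may therefore assume

$$
(\mu-\mu_k)/\delta_k\to w:=\beta v+P_0\cdot\nabla z+E_0\cdot\nabla\zeta\qquad\text{a.e. in }B_{1/2}.
$$

By (11), $w\in H^1_{\rm loc}(B_{1/2})$ and

$$
\Delta w=\operatorname{div}(K\nabla v),\qquad K:=\beta\,\mathrm{Id}-(E_0\otimes P_0+P_0\otimes E_0)/u_0 . \tag{12}
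$$

Assume $u_0<u_b$. The case $u_0=u_b$ is treated in the same way, with $u_b-u_*$ and $-\mu$. For almost every $\xi$, (7) gives $\min(u_*-u_a,\mu)=0$ for large $k$. Let $A$ and $B$ be the limits of $(u_k-u_a)/\delta_k$ and $\mu_k/\delta_k$ in the extended real line. Then

$$
\min(v+A,\,w+B)=0\qquad\text{a.e. in }B_{1/2}.
$$

In particular $A,B>-\infty$, and at least one of them is finite. If $B=\infty$, then $v$ is constant.

If $B<\infty$, then $\mu_k\to0$. Inequality (5) passes to the limit values $\Theta_0,u_0,E_0,P_0$, so the second part of (7) holds for these values. It says that $K\ge2\alpha\,\mathrm{Id}$. If $A=\infty$, then $w$ is constant and $\operatorname{div}(K\nabla v)=0$. If $A<\infty$, set $s:=(v+A)-(w+B)$. Then $v+A=s^+$ and $w+B=s^-$, and (12) becomes the scalar uniformly elliptic equation

$$
\operatorname{div}\big((1_{\{s>0\}}K+1_{\{s\le0\}}\mathrm{Id})\nabla s\big)=0 .
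$$

We apply the De Giorgi–Nash estimate [13, Chapter 8] to its solution $s-(A-B)=v-w$, whose $L_2$-norm is at most $C_M$.

In all cases we obtain $[v]_{C^\gamma(B_{1/4})}\le C_M$ for some $\gamma=\gamma(M)\in(0,1/2]$. By (11) and Schauder estimates, $\nabla z$ and $\nabla\zeta$ satisfy such a bound on $B_{1/8}$. Strong convergence now gives

$$
\limsup_{k\to\infty}\ \Xi(x_k,\theta r_k)/\delta_k^2\le\theta+C_M'\theta^{2\gamma}.
$$

This is a contradiction for $C_*:=C_M'+2$. □

**Theorem 3.3 (Partial Regularity).** *Let $d\ge2$ and assume (G). Then $u_*\in H^1_{\rm loc}(\Omega)$. Moreover, there is an open set $\Omega_0\subset\Omega$ with*

$$
\dim_{\mathcal H}(\Omega\setminus\Omega_0)\le d-2
$$

*such that $u_*$, $\nabla y_*$ and $\nabla\lambda_*$ are Hölder continuous in a neighbourhood of each point of $\Omega_0$.*

*Proof.* Let $\Omega_0$ be the set of points near which $N$ has a Hölder continuous representative. We first show that

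$$
\limsup_{r\to0}|(N)_{x,r}|<\infty\quad\text{and}\quad\lim_{r\to0}\Xi(x,r)=0\qquad\Longrightarrow\qquad x\in\Omega_0. \tag{13}
$$

Given $M$, fix $\theta$ with $C_*\theta^{2\gamma}\le1/2$. We have $|(N)_{x,\theta r}-(N)_{x,r}|\le\theta^{-d/2}\Xi(x,r)^{1/2}$. Hence there is $\varepsilon_M>0$ such that, if $|(N)_{x,r}|<M-1$ and $\Xi(x,r)<\varepsilon_M$, then Lemma 3.2 applies at all radii $\theta^jr$ and gives $\Xi(x,\theta^jr)\le2^{-j}\varepsilon_M$. These two conditions are open in $x$. So (13) follows from Campanato's criterion [12, Chapter III].

For $\delta\in(0,1)$ let $\Sigma_\delta$ be the set of $x\in\Omega$ with

$$
\limsup_{r\to0}\ r^{2-d-2\delta}\int_{B_r(x)}|\nabla u_*|^2>0 .
$$

Since $|\nabla u_*|^2$ is locally integrable, $\mathcal H^{d-2+2\delta}(\Sigma_\delta)=0$ by the standard density lemma [12, Chapter IV]. It remains to verify the hypotheses of (13) for $x\notin\Sigma_\delta$.

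By Poincaré's inequality and summation over dyadic radii, there is $u_0\in U$ with $(|u_*-u_0|^2)_{x,r}\le Cr^{2\delta}$ for small $r$. Set $m(r):=1+(|E|^2)_{x,r}^{1/2}$. Meyers' estimate [12, Chapter V] gives $(|E|^q)_{x,r/2}^{1/q}\le Cm(r)$ for some $q>2$. Let $y_r$ be harmonic in $B_{r/2}(x)$ with the boundary values of $y_*$. Since

$$
u_0\Delta(y_*-y_r)=c-\operatorname{div}((u_*-u_0)E),
$$

the energy estimate and Hölder's inequality give

$$
(|E-\nabla y_r|^2)^{1/2}_{x,r/2}\le Cr^{\delta'}m(r),\qquad\delta':=\delta(1-2/q). \tag{14}
$$

The function $y_r$ minimizes the Dirichlet integral, and $|\nabla y_r|^2$ is subharmonic. Thus $m(r/4)\le m(r/2)+Cr^{\delta'}m(r)$. As $r^{\delta'}$ is summable over dyadic radii, $m$ is bounded near $0$.

Now (14) and interior estimates for $y_r$ show, for each $\theta<1/4$, that

$$
(|E-(E)_{x,\theta r}|^2)_{x,\theta r}^{1/2}\le C\theta+C_\theta r^{\delta'}.
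$$

So the mean oscillation of $E$ at $x$ tends to zero. The same argument applies to $P$, and (13) yields $x\in\Omega_0$. □

**Remark 3.4.** The following examples show the role of (G). Let $\Omega$ be the unit ball, $c=-d$, and $g=-d\,y+g_0(u)$. Then $\int u|\nabla y_u|^2=d\int y_u=-\int x\cdot\nabla y_u$. The Cauchy–Schwarz inequality gives

$$
J(u)\ge\int_\Omega g_0(u)-|x|^2/u,
$$

with equality for radial $u$.

(a) If $g_0(u)=\nu(u-u_d)^2/2$ with constant $u_d$ and $\nu u_a^3>2$, the integrand is uniformly convex in $u$. Its pointwise minimizer is radial and satisfies (G).

(b) If $g_0(u)=-\nu(2u-u_a-u_b)^2$ with large $\nu$, both $u_a$ and $u_b$ are local minimizers of the integrand, with uniform linear growth. Hence *every* radial measurable $u_*$ with values in $\{u_a,u_b\}$ has quadratic growth in an $L_\infty$-neighbourhood. Growth with a two-norm discrepancy thus implies neither continuity nor weak differentiability.

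(c) If $g_0(u)=1/(4u)$, the unique global minimizer equals $u_b$ for $|x|<1/2$ and $u_a$ elsewhere. It satisfies

$$
J(u)-J(u_*)\ge u_b^{-2}\int_\Omega\big|\tfrac14-|x|^2\big|\,|u-u_*|\ge c_1\|u-u_*\|_{L_1}^2\ge c_2\|u-u_*\|^4
$$

with $c_1,c_2>0$. So a uniformly convex control cost and quartic growth still allow a jump across a hypersurface.

## 4 Full Regularity in the Plane

Let now $d=2$, let $\partial\Omega$ be of class $C^\infty$, and assume (G). Theorem 3.3 does not exclude points at which the gradients are unbounded, and it says nothing about the boundary. We settle both questions by a different method.

We identify $\mathbb R^2$ with $\mathbb C$ and write $\partial,\bar\partial$ for the Wirtinger derivatives. The Beurling transform $S$ satisfies $\partial\varphi=S\bar\partial\varphi$ for compactly supported $\varphi\in W^{1,q}$, $1<q<\infty$. Its norm $\|S\|_q$ on $L_q(\mathbb C)$ is continuous in $q$, and $\|S\|_2=1$ (cf. [3]). We also use that, for fixed $q\in(1,\infty)$ and real $\psi$,

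$$
\|e^{\psi}Se^{-\psi}-S\|_q\to0\qquad\text{as }\|\psi\|_{BMO}\to0. \tag{15}
$$

This is the conjugation argument of [10]. By the John–Nirenberg inequality and the weighted estimates of [9], the analytic family $t\mapsto e^{t\psi}Se^{-t\psi}$ is uniformly bounded on a disc $|t|\le c_q/\|\psi\|_{BMO}$. The Schwarz lemma then gives (15).

**Reduction to a Disc.** Near a boundary point, let $\Psi$ map an upper half disc conformally onto the part of $\Omega$ in a neighbourhood of that point, with the diameter mapped into $\partial\Omega$. By the Kellogg–Warschawski theorem we may assume that $\Psi$ extends to a smooth diffeomorphism across the diameter. We pull back all functions by $\Psi$. Then $E\cdot P$, $|E||P|$ and the source terms are multiplied by $j:=|\Psi'|^2$. So (5) persists with $jf$ in place of $f$ and another $\alpha>0$. We add $j$ to the components of $\Theta$.

Lemma 3.1(i), applied to a cut-off of the tangential field $(\partial_1\Psi)\circ\Psi^{-1}$, shows that $\partial_1(u_*\circ\Psi)\in L_2$ on a smaller half disc. We extend the state and the adjoint state by odd reflection, and the control and $\Theta$ by even reflection. Then $E\cdot P$ and $|E||P|$ are even.

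Thus near each point of $\overline\Omega$ we have functions $u,y,\lambda,\Theta$ on a disc $B$ centred at $0$, with $u\in U$ a.e., $y,\lambda\in H^1(B)$, and

$$
\operatorname{div}(u\nabla y)\in L_\infty(B),\qquad\operatorname{div}(u\nabla\lambda)\in L_\infty(B),\qquad\partial_1u\in L_2(B).
$$

The function $\Theta$ is bounded, and $|\nabla\Theta|\le C(1+|\nabla y|+|\nabla\lambda|)$. Finally (5), and hence (7) and (8), hold for $u$, $E=\nabla y$, $P=\nabla\lambda$ and a $C^2$-function $f(\Theta,b)$. We shrink $B$ whenever convenient, and write $L_{<\infty}:=\bigcap_{q<\infty}L_q(B)$.

**A Similarity Principle.** So far only one derivative of $u$ is available. We therefore start with the components of the gradient and the flux that would be continuous across a horizontal interface.

**Lemma 4.1.** *Let $X_1:=\partial_1y$, $X_2:=u\,\partial_2y$, and $X:=X_1-iX_2$. On a smaller disc, $X\in L_{<\infty}\cap W^{1,q}$ for all $q<2$, and*

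$$
|\nabla X|\le\sigma|X|+\varrho\qquad\text{with }\sigma\in L_2,\quad\varrho\in L_p\ \text{for some }p>2. \tag{16}
$$

*The same holds for the field $X'$ formed with $\lambda$.*

*Proof.* Let $F:=\operatorname{div}(u\nabla y)$. On a disc $B'\Subset B$ mollify $u$ and $F$, and solve the resulting equation with the boundary values of $y$. The solutions are smooth in $B'$ and converge to $y$ in $H^1(B')$. We derive uniform estimates for these approximations, omitting their index.

We have $\partial_2X_1=\partial_1(X_2/u)$ and $\partial_2X_2=F-\partial_1(uX_1)$. Up to terms bounded by $C(|\partial_1u||X|+1)$, this gives

$$
2\bar\partial X=(1-u)\partial_1X_1-i(1-u^{-1})\partial_1X_2,\qquad2\partial X=(1+u)\partial_1X_1-i(1+u^{-1})\partial_1X_2 .
$$

Hence $|\bar\partial X|\le k_0|\partial X|+C|\partial_1u||X|+C$, where $k_0:=\max_{b\in U}|1-b|/(1+b)<1$. We may thus write

$$
\bar\partial X=\nu\,\partial X+AX+G,\qquad|\nu|\le k_0,\quad|A|\le C|\partial_1u|,\quad|G|\le C,
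$$

with measurable $\nu,A,G$, extended by zero outside $B'$.

Let $s$ be the Cauchy transform of $(\mathrm{Id}-\nu S)^{-1}A\in L_2$, a function that vanishes outside $B'$. Then $\bar\partial s=\nu\partial s+A$, and $s$ is bounded in $H^1(B')$. By Trudinger's inequality, $e^{|s|}$ is bounded in each $L_q(B')$, $q<\infty$. For all $q<2$, the function $m:=e^{-s}X$ therefore belongs to $W^{1,q}_{\rm loc}$ and is bounded in $L_q(B')$. For $\chi\in C_c^\infty(B')$ it satisfies

$$
(\mathrm{Id}-\nu S)\,\bar\partial(\chi m)=\chi e^{-s}G+m\,(\bar\partial\chi-\nu\partial\chi).
$$

Choose $p_0\in(2,4)$, with conjugate exponent $p_0'$, such that $k_0\|S\|_q<1$ for $q=p_0,p_0'$. The Neumann series in $L_{p_0'}$ bounds $m$ in $W^{1,p_0'}_{\rm loc}$, hence in $L_{p_0,\rm loc}$. The same series then converges in $L_{p_0}$ and bounds $m$ in $W^{1,p_0}_{\rm loc}$.

Passing to the limit, the original field has the form $X=e^sm$ with $s\in H^1(B')$ and $m\in W^{1,p_0}_{\rm loc}(B')$. The assertions follow with $\sigma:=|\nabla s|$ and $\varrho:=|e^s||\nabla m|$. □

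**The Missing Derivative.** Define

$$
\Gamma(x,b):=f(\Theta,b)+bX_1X_1'-X_2X_2'/b .
$$

Since $\kappa\ge\partial_2y\,\partial_2\lambda$, inequality (5) implies

$$
\Gamma(x,b)-\Gamma(x,u)=H(x,b)-\frac{(b-u)^2}{b}\,\partial_2y\,\partial_2\lambda\ge\alpha(b-u)^2 .
$$

Apply this at $x$ with $b=u(\tilde x)$, and at $\tilde x$ with $b=u(x)$, and add. Outside a null set we obtain

$$
|u(x)-u(\tilde x)|\le C\,|T(x)-T(\tilde x)|,\qquad T:=(\Theta,X_1X_1',X_2X_2').
$$

So $u$ is a Lipschitz function of $T$, and $T\in W^{1,q}$ for $q<2$. By (16), $|\nabla u|\le\sigma|X||X'|+\varrho$, with new functions $\sigma,\varrho$ of the same type. Now $\nabla u=0$ a.e. outside $I$, while $|X||X'|$ is bounded on $I$ by (8). Therefore $u\in H^1(B)$.

**The Differentiated Optimality System.** Set

$$
Y:=2\sqrt u\,\partial y,\qquad Z:=2\sqrt u\,\partial\lambda,\qquad\zeta:=\frac{\partial u}{2u}\in L_2 .
$$

Since $u\in H^1$, both $Y$ and $Z$ satisfy the conclusions of Lemma 4.1. The state and adjoint equations take the form

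$$
\bar\partial Y+\zeta\overline Y\in L_\infty,\qquad\bar\partial Z+\zeta\overline Z\in L_\infty. \tag{17}
$$

Below, $R$ denotes varying functions in $L_{<\infty}$. The Sobolev function $u\mu=uf_u(\Theta,u)+\operatorname{Re}(Y\overline Z)$ vanishes on $I$, so its gradient vanishes a.e. on $I$. Applying $\partial$ and using (17), we get

$$
2u(uf_{uu}+f_u)\,\zeta-YZ\,\overline\zeta+\tfrac12\big(\overline Z\,\partial Y+\overline Y\,\partial Z\big)=R\qquad\text{a.e. on }I .
$$

By (8), the coefficient of $\zeta$ is at least $2|Y||Z|+4\alpha u_a^2$. Hence

$$
\big(|Y||Z|+4\alpha u_a^2\big)|\zeta|\le\tfrac12\big(|Z||\partial Y|+|Y||\partial Z|\big)+|R|\qquad\text{a.e. on }I. \tag{18}
$$

**Balancing the Two Gradients.** Let $\varepsilon:=\min(1,\alpha u_a^2)$, and define positive weights by

$$
w_1^2:=|Y|^2+\frac{\varepsilon^2}{1+|Z|^2},\qquad w_2^2:=|Z|^2+\frac{\varepsilon^2}{1+|Y|^2}.
$$

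Then $w_i^{\pm1}\in L_{<\infty}$ and $w_1^2w_2^2\le|Y|^2|Z|^2+3\varepsilon^2$. Since $|Y||Z|$ is bounded on $I$, there is $\vartheta<1$ with

$$
w_1w_2\le|Y||Z|+2\varepsilon\le\vartheta\big(|Y||Z|+4\alpha u_a^2\big)\qquad\text{a.e. on }I. \tag{19}
$$

Moreover, by (16),

$$
|\nabla\log w_1|\le\frac{|\nabla Y|}{w_1}+\frac{|Z||\nabla Z|}{1+|Z|^2}\le2\sigma+\varrho\,(1+w_1^{-1})\in L_2,
$$

and likewise for $w_2$. Thus $\psi:=\frac12\log(w_2/w_1)\in H^1(B)$.

Fix $p>2$ with $\vartheta\|S\|_p<1$. Shrink $B$, and extend $\psi|_B$ to $\mathbb C$ by inversion in $\partial B$. Conformal invariance of the Dirichlet integral and Poincaré's inequality give $\|\psi\|_{BMO}\le C\|\nabla\psi\|_{L_2(B)}$, which is as small as we please. By (15) we can therefore arrange that $S_\pm:=e^{\pm\psi}Se^{\mp\psi}$ satisfy

$$
\vartheta\,\|S_\pm\|_q<1\qquad\text{for }q=2\text{ and }q=p. \tag{20}
$$

Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and set

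$$
\phi:=\chi\sqrt{w_1w_2}\,\zeta,\qquad m_1:=\overline Y/w_1,\qquad m_2:=\overline Z/w_2 .
$$

We extend these functions and $R$ by zero outside $B$. Then $|m_i|\le1$. Also $\phi\in L_2$, because $\zeta$ vanishes outside $I$. By (17),

$$
\chi\,\partial Y=S\bar\partial(\chi Y)-Y\partial\chi=-S(e^{-\psi}m_1\phi)+R\qquad\text{on }B,
$$

and similarly $\chi\,\partial Z=-S(e^{\psi}m_2\phi)+R$. Insert this into (18), and use (19) together with $|Y|\le w_1$ and $|Z|\le w_2$. The result is

$$
|\phi|\le\frac\vartheta2\big(|S_+(m_1\phi)|+|S_-(m_2\phi)|\big)+|R|\qquad\text{a.e. in }\mathbb C .
$$

Hence there are measurable $n_i$ with $|n_i|\le1$ such that

$$
\phi=\mathcal K\phi+n_3R,\qquad\mathcal K:=\frac\vartheta2\,(n_1S_+m_1+n_2S_-m_2).
$$

By (20), the linear operator $\mathcal K$ is a strict contraction on both $L_2$ and $L_p$. Its Neumann series shows that $\phi\in L_p$. Since $(w_1w_2)^{-1/2}\in L_{<\infty}$ and $|\nabla u|=4u|\zeta|$, we conclude that $\nabla u\in L_q$ near $0$ for all $q<p$.

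A finite covering of $\overline\Omega$ now gives $u_*\in W^{1,p}(\Omega)$ for some new $p>2$. In particular $u_*$ is Hölder continuous on $\overline\Omega$, and so are $E$ and $P$ by [13, Theorem 8.34]. Finally, $\Delta y_*=(c-\nabla u_*\cdot E)/u_*\in L_p$, and similarly $\Delta\lambda_*\in L_p$. We have proved:

**Theorem 4.2 (Regularity in the Plane).** *Let $\Omega\subset\mathbb R^2$ be a bounded domain of class $C^\infty$, let $g,c\in C^2$ with $c_y\ge0$, and let $u_*\in U_{ad}$ satisfy (G). Then there is $p>2$ such that*

$$
u_*\in W^{1,p}(\Omega),\qquad y_*,\lambda_*\in W^{2,p}(\Omega).
$$

*In particular, $u_*$, $\nabla y_*$ and $\nabla\lambda_*$ are Hölder continuous on $\overline\Omega$.*

**Remark 4.3.** The theorem needs no convexity of $g$, no strict complementarity, and no restriction on $u_b/u_a$. The gradients $\nabla y_*$ and $\nabla\lambda_*$ may vanish.

## 5 Application to Finite Element Approximation

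We keep the assumptions of Theorem 4.2 and assume in addition that $\Omega$ is convex. Consider shape regular triangulations, of mesh size $h$, of convex polygons $\Omega_h\subset\Omega$ whose boundary nodes lie on $\partial\Omega$, with $|\Omega\setminus\Omega_h|\le Ch^2$.

Let $V_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$. Let $U_h\subset U_{ad}$ consist of the piecewise constant controls, extended from each boundary triangle to the adjacent part of $\Omega\setminus\Omega_h$. The discrete state $y_h(u)\in V_h$ is defined by requiring that the residual $e$ vanishes on $V_h$, and

$$
J_h(u):=\int_\Omega g(x,y_h(u),u).
$$

Here $g,c$ are cut off as in Section 2. The cut-off can be omitted if $c_y$, $c_u$ and the second derivatives of $g,c$ with respect to $(y,u)$ are bounded, as for a linear equation with a tracking cost.

The usual error analysis compares $J_h(u)$ with $J(u)$ and applies (G). This is not available here, because $u\in U_h$ may oscillate on the scale of the mesh, and then $y_h(u)$ need not be close to $y_u$. We work with (4) instead.

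**Consistency.** By Theorem 4.2, $y_*$ and $\lambda_*$ have $H^1$-distance $O(h)$ from $V_h$. Let $u\in U_h$ and $y=y_h(u)$, and use the notation of Lemma 2.1. Since $E$ is bounded, (3) gives

$$
|e(\varphi)|\le C\big(\|z\|_{H^1}+\|v\|\big)\operatorname{dist}_{H^1}(\varphi,V_h).
$$

Taking first $\varphi=z$, we infer

$$
\|z\|_{H^1}\le C(\|v\|+h),\qquad|e(\varphi)|\le C(\|v\|+h)\operatorname{dist}_{H^1}(\varphi,V_h). \tag{21}
$$

For $\tau\in C^\infty(\overline\Omega)$ and $\varphi_h\in V_h$, nodal interpolation gives $\operatorname{dist}_{H^1}(\tau\varphi_h,V_h)\le C_\tau h\|\varphi_h\|_{H^1}$. Hence also $\operatorname{dist}_{H^1}(\tau z,V_h)\le C_\tau h$.

Let $\tilde u_h\in U_h$ be given by the mean values of $u_*$ on the triangles. Since $u_*\in H^1$, we have $\|\tilde u_h-u_*\|\le Ch$. Since $\mu\in H^1\cap L_\infty$, subtracting the mean values of $\mu$ shows $\int\mu(\tilde u_h-u_*)\le Ch^2$. So (4) and (21) yield

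$$
J_h(\tilde u_h)\le J(u_*)+C_0h^2,\qquad\|y_h(\tilde u_h)-y_*\|_{H^1}\le Ch. \tag{22}
$$

**The Second Variation.** For $v\in L_2$ let $z_v\in H_0^1$ solve

$$
\int_\Omega(u_*\nabla z_v+vE)\cdot\nabla\varphi+(c_yz_v+c_uv)\varphi=0\qquad\forall\varphi\in H_0^1. \tag{23}
$$

As $E$ and $P$ are bounded, the quadratic form

$$
Q(v):=\int_\Omega f_{uu}v^2+2vP\cdot\nabla z_v+f_{yy}z_v^2+2f_{yu}z_vv
$$

is continuous on $L_2$. Let $\mathcal C$ be the cone of all $v\in L_2$ with $\mu v=0$, $v\ge0$ where $u_*=u_a$, and $v\le0$ where $u_*=u_b$.

If $v\in\mathcal C$ and $u_*+tv\in U_{ad}$ for small $t>0$, then (2)–(4) give $J(u_*+tv)-J(u_*)=\frac12t^2Q(v)+o(t^2)$. Such $v$ are dense in $\mathcal C$, as one sees by multiplying a given $v$ by the indicator function of $\{u_*+v/k\in U\}$. Thus (G) implies

$$
Q(v)\ge2\alpha\|v\|^2\qquad\forall v\in\mathcal C. \tag{24}
$$

**Completing the Square.** The term $vP\cdot\nabla z$ in (4) is a product of two factors that converge only weakly. We control it by adding $e(\tau z)$ for a suitable $\tau>0$. With $m:=(P+\tau E)/(2\tau)$ we have

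$$
\tau|m|^2=\kappa+\frac{(\tau|E|-|P|)^2}{4\tau}.
$$

For $\tau=(|P|+\varepsilon)/(|E|+\varepsilon)$ the last term is at most $\varepsilon\max(|E|,|P|)/4$. By Theorem 4.2 this $\tau$ is continuous on $\overline\Omega$. Taking $\varepsilon$ small and approximating uniformly, we find a positive $\tau\in C^\infty(\overline\Omega)$ for which the last term is at most $\alpha u_a/2$. Then (5) gives

$$
W(x,u):=H(x,u)-\frac{\tau|m|^2v^2}{u}\ge\frac\alpha2v^2. \tag{25}
$$

Adding (3) with $\varphi=\tau z$ to (4), we obtain

$$
J_h(u)-J(u_*)+e(\lambda_*+\tau z)=\int_\Omega W(x,u)+\int_\Omega\frac\tau u\,|u\nabla z+vm|^2+L, \tag{26}
$$

where

$$
L:=\int_\Omega z\,\Big(\tfrac12a_3z+a_4v+(u\nabla z+vE)\cdot\nabla\tau+\tau(a_1z+a_2v)\Big).
$$

**Exclusion of Oscillations.** We claim that there is $k\in\mathbb N$ such that, for all $h\le1/k$ and $u\in U_h$,

$$
\|y_h(u)-y_*\|\le1/k\quad\text{and}\quad J_h(u)\le J(u_*)+C_0h^2\qquad\Longrightarrow\qquad\|u-u_*\|\le kh. \tag{27}
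$$

Otherwise there are counterexamples $h_k,u_k$ with increments $v_k,z_k$ and $\rho_k:=\|v_k\|>kh_k$. By (21), $\|z_k\|_{H^1}\le C\rho_k$, and the left hand side of (26) is at most $o(\rho_k^2)$. Also $|L_k|\le C\rho_k\|z_k\|$. So (25) implies, for large $k$,

$$
\rho_k\le C\|z_k\|\le C/k. \tag{28}
$$

We may assume that $v_k,z_k\to0$ a.e., that $v_k/\rho_k\rightharpoonup v$ in $L_2$, and that $z_k/\rho_k\to z$ weakly in $H_0^1$ and strongly in $L_2$. By (2), (3) and (21), $z=z_v$. By (28), $z\ne0$, and hence $v\ne0$.

Taylor's formula gives $W(x,u_k)=\mu v_k+q_kv_k^2$, where $q_k$ is uniformly bounded and

$$
q_k\to q:=\tfrac12f_{uu}-\tau|m|^2/u_*\qquad\text{a.e.}
$$

We have $\mu v_k\ge0$ by (7), and $\int\mu v_k\le C\rho_k^2$ by (26). Therefore $\mu v=0$. The sign conditions pass to the weak limit, so $v\in\mathcal C$.

Moreover, $W(x,u_k)\ge q_k^+v_k^2$. Divide (26) by $\rho_k^2$, and apply (2) and the weak lower semicontinuity of the norm to its first two terms. The limit of $L_k/\rho_k^2$ is computed from (23) with $\varphi=\tau z$. This gives

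$$
0\ge\int_\Omega qv^2+\frac{\tau}{u_*}|u_*\nabla z+vm|^2+\tfrac12f_{yy}z^2+f_{yu}zv-\tau(u_*\nabla z+vE)\cdot\nabla z=\tfrac12Q(v),
$$

which contradicts (24). Thus (27) holds.

Set $\rho:=1/k$. For small $h$ the set $\{u\in U_h:\|y_h(u)-y_*\|\le\rho\}$ is compact and contains $\tilde u_h$. So $J_h$ has a minimizer on it, and by (22) the implication (27) applies to every such minimizer. Together with (21), this proves our last result.

**Theorem 5.1 (Finite Element Error Estimate).** *Let $\Omega\subset\mathbb R^2$ be bounded, convex and of class $C^\infty$, let $g,c\in C^2$ with $c_y\ge0$, and let $u_*\in U_{ad}$ satisfy (G). For the discretization described above there are $\rho,h_0,C>0$ with the following property. For $h\le h_0$ the problem*

$$
\min J_h(u)\quad\text{s.t.}\quad u\in U_h,\qquad\|y_h(u)-y_*\|_{L_2}\le\rho
$$

*has a solution, and every solution $u_h$ satisfies*

$$
\|u_h-u_*\|_{L_2}+\|y_h(u_h)-y_*\|_{H^1}\le Ch .
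$$

**Remark 5.2.** For small $h$ the constraint on the state is inactive at $u_h$, so $u_h$ is a local minimizer of $J_h$ on $U_h$. The localization involves only the state. Checkerboard patterns of full amplitude are therefore among the competitors whenever their discrete states are close to $y_*$.

## References

[1] A. Alalabi, L. Bociu, and P. Manns. Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$. arXiv:2606.17788, 2026.

[2] L. Ambrosio and G. Buttazzo. An optimal design problem with perimeter penalization. *Calc. Var. Partial Differential Equations*, 1:55–69, 1993.

[3] K. Astala, T. Iwaniec, and G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane.* Princeton University Press, 2009.

[4] H. Brezis and L.C. Evans. A variational inequality approach to the Bellman–Dirichlet equation for two elliptic operators. *Arch. Rational Mech. Anal.*, 71:1–13, 1979.

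[5] G. Buttazzo, J. Casado-Díaz, and F. Maestre. Optimal coefficients for elliptic PDEs. *J. Convex Anal.*, 33:765–780, 2026.

[6] J. Casado-Díaz. Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems. *SIAM J. Control Optim.*, 53:2319–2349, 2015.

[7] E. Casas and F. Tröltzsch. Second order optimality conditions and their role in PDE control. *Jahresber. Dtsch. Math.-Ver.*, 117:3–44, 2015.

[8] C. Clason, F. Kruse, and K. Kunisch. Total variation regularization of multi-material topology optimization. *ESAIM Math. Model. Numer. Anal.*, 52:275–303, 2018.

[9] R.R. Coifman and C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.*, 51:241–250, 1974.

[10] R.R. Coifman, R. Rochberg, and G. Weiss. Factorization theorems for Hardy spaces in several variables. *Ann. of Math.*, 103:611–635, 1976.

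[11] L.C. Evans. Quasiconvexity and partial regularity in the calculus of variations. *Arch. Rational Mech. Anal.*, 95:227–252, 1986.

[12] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton University Press, 1983.

[13] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, second edition, 1983.

[14] J. Kristensen and A. Taheri. Partial regularity of strong local minimizers in the multi-dimensional calculus of variations. *Arch. Ration. Mech. Anal.*, 170:63–89, 2003.

[15] H. Lou and J. Yong. Optimality conditions for semilinear elliptic equations with leading term containing controls. *SIAM J. Control Optim.*, 48:2366–2387, 2009.

[16] H. Lou and J. Yong. Second-order necessary conditions for optimal control of semilinear elliptic equations with leading term containing controls. arXiv:1703.08649, 2017.

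[17] K.A. Lurie. *Applied Optimal Control Theory of Distributed Systems.* Plenum Press, 1993.

[18] F. Murat. Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients. *Ann. Mat. Pura Appl.*, 112:49–68, 1977.

[19] I.P.A. Papadopoulos. Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity. arXiv:2211.04249, 2022.

[20] G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.*, 152:176–201, 1998.

[21] A. Schiela. A continuity result for Nemyckii operators and some applications in PDE constrained optimal control. ZIB-Report 06-41, Zuse Institute Berlin, 2006.

[22] L. Tartar. *The General Theory of Homogenization. A Personalized Introduction.* Springer, 2009.

[23] D. Wachsmuth. Control in the coefficients of an elliptic differential operator: topological derivatives and Pontryagin maximum principle. arXiv:2405.04204, 2024.
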